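# The Price of Tighter Value Function Bounds in Bayes-Adaptive Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Real-time search for Bayesian reinforcement learning (BRL) uses bounds on the Bayes-optimal value both to evaluate nodes and to choose which one to expand. We ask how much slower it can become when the bounds are tightened, and give a sharp answer for the AEMS-BRL algorithm of Lee and Kim. With $K$ actions, $B$ successors and discount $\gamma>1/K$, let $\alpha=\log_{1/\gamma}K$ and $\beta=\log_{1/\gamma}B$. Replacing the trivial bounds by theirs can raise the number of expansions from $N$ to $N^{1+\alpha-o(1)}$. This exponent is the largest possible whenever the looser upper bound stays a fixed distance above the value. We also show that the worst-case cost of accuracy $\epsilon$ is $\Theta(\epsilon^{-\alpha-\alpha\beta})$, whereas exhaustive search needs only $O(\epsilon^{-\alpha-\beta})$. Finally, at least half of the worst-case exponent is attained on standard grid domains with symmetric Dirichlet priors, under every version of their bounds.

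## Introduction

Model-based BRL turns exploration into planning in a tree of beliefs. A real-time planner builds a small part of this tree and represents the rest by upper and lower bounds. Lee and Kim (2015) derived tighter bounds from virtual transition experiences and used them in AEMS-BRL, which always expands the node with the largest error contribution. Their analysis of search efficiency takes the worst case over orders of expansion. The algorithm, however, follows one particular order, and that order is itself computed from the bounds. How many more nodes can it expand when it is given tighter bounds?

We show that the loss can be a polynomial whose degree grows linearly with the effective horizon, and we find the degree exactly. For four actions and $\gamma=0.95$ it is about 28. It is attained by the bounds of Lee and Kim under every tie-breaking rule.

The cause is that the search compares individual nodes. In a stochastic region the error is spread over many nodes, while in a deterministic region it sits on one. The deterministic region is therefore searched far deeper than the accuracy requires, and its equally good action sequences are enumerated. A loose bound on a competing action can keep the search out of such a region. Tightening that bound removes the protection.

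The same mechanism determines the worst-case convergence rate, which turns out to be worse than that of exhaustive search. It also arises without any special construction, since a Dirichlet prior with full support generates both highly random and nearly deterministic histories.

## Background and Related Work

We consider a finite state set $S$, known rewards $R(s,a,s')\in[0,1]$, and at most $K$ actions per state. A belief $b$ is a product of Dirichlet distributions with counts $n_b^{s,a}(s')$, and it predicts $T_b(s,a,s')=n_b^{s,a}(s')/n_b^{s,a}$. A zero count marks an impossible transition. Each row $(s,a)$ has at most $B$ positive counts, where $B\ge2$. Throughout, we assume $\gamma K>1$ and write
$$H=\frac1{1-\gamma},\qquad \alpha=\frac{\ln K}{\ln(1/\gamma)},\qquad \beta=\frac{\ln B}{\ln(1/\gamma)}.$$

A *node* $v$ is a history of positive probability from the root $v_0$. It has a state $s$, a belief $b$ and a depth $d(v)$. Its *weight* $w(v)$ is $\gamma^{d(v)}$ times the product of the predictive probabilities along the history. For a function $f$ on nodes, let
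$$f(v,a)=\textstyle\sum_{s'}T_b(s,a,s')[R(s,a,s')+\gamma f(vas')].$$
The Bayes-optimal value satisfies $V^*(v)=\max_aV^*(v,a)$. All bounds in this paper satisfy $0\le L\le V^*\le U\le H$ and are *consistent*, meaning that $U(v)\ge\max_aU(v,a)$ and $L(v)\le\max_aL(v,a)$.

A *tree* $\mathcal T$ is a finite set of expanded nodes, closed under ancestors. We set $U_{\mathcal T}(v)=\max_aU_{\mathcal T}(v,a)$ on $\mathcal T$ and $U_{\mathcal T}=U$ elsewhere, and define $L_{\mathcal T}$ likewise. These are again consistent bounds, and they tighten as $\mathcal T$ grows. We will repeatedly iterate the following inequality: if $f(v)\ge f(v,a)$ and $h(v)=h(v,a)$, then
$$w(v)\,(f-h)(v)\ \ge\ \textstyle\sum_{s'}w(vas')\,(f-h)(vas').\tag{1}$$

At each expanded node, AEMS-BRL selects a *greedy* action maximizing $U_{\mathcal T}(v,a)$. The *greedy fringe* $F(v)$ consists of the first unexpanded nodes reached from $v$ by these actions, with $F(v)=\{v\}$ if $v\notin\mathcal T$. The algorithm expands a node of $F(v_0)$ with the largest *contribution*
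$$e(u)=w(u)[U(u)-L(u)].$$
We let $N(\epsilon)$ be the number of expansions until the *gap* $U_{\mathcal T}(v_0)-L_{\mathcal T}(v_0)$ is at most $\epsilon$. As usual, the recommended action maximizes $L_{\mathcal T}(v_0,a)$, so its loss is at most the gap. All results hold for arbitrary tie-breaking. The symbols $\tilde O$ and $\tilde\Omega$ hide problem-dependent constants and polylogarithmic factors.

Lee and Kim start from an offline upper bound $U^0$. This is either the trivial bound $H$ or the value iteration bound, which solves $U^0(s)=\max_{a,s'}[R(s,a,s')+\gamma U^0(s')]$. Building on BOLT (Araya-López, Thomas, and Buffet 2012), they refine it with the operators
$$\mathcal F_{b,m}f(s)=\max_{a,\sigma}\sum_{s'}\frac{n_b^{s,a}(s')+m\,\delta_\sigma(s')}{n_b^{s,a}+m}\,[R(s,a,s')+\gamma f(s')].$$
The computation uses $\eta$ iterations and is repeated every $\ell=\eta-\eta_{min}+1$ levels. A node $j<\ell$ levels below the last computation, made at belief $\hat b$, receives
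$$U(v)=\mathcal F_{\hat b,j+1}\cdots\mathcal F_{\hat b,\eta}U^0(s).$$
The lower bound minimizes over $\sigma$ and starts from the corresponding pessimistic offline bound. We call all of these *Lee–Kim bounds*, including the offline case $\eta=0$. We use their result that $L\le V^*\le U$, together with two further properties.

**Lemma 1.** *Lee–Kim bounds are consistent. Moreover, $U(v)-V^*(v)\ge\gamma^\eta\min_u[U^0(u)-V^*(u)]$, where $u$ ranges over the nodes at most $\eta$ levels below $v$.*

*Proof.* Maximizing over $\sigma$ amounts to maximizing over all distributions that dominate $n_b^{s,a}(\cdot)/(n_b^{s,a}+m)$ coordinatewise. Hence $\mathcal F_{b',m}\le\mathcal F_{b,m'}$ if $b'$ adds $i$ observations to $b$ and $m'\ge m+i$. The operators are also monotone and satisfy $\mathcal F_{b,m}U^0\le U^0$.

If $j<\eta$, write $U(v)=\mathcal F_{\hat b,j+1}f(s)$. These facts show that the bound of each child, whether reused or recomputed, is at most $f$ at its state. Thus $U(v,a)\le\mathcal F_{b,0}f(s)\le U(v)$. If $j=\eta$, the same inequalities hold with $f=U^0$. The lower bound is symmetric.

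Finally, the comparison with $m=0$ shows that $U(v)$ is at least the value of acting Bayes-optimally for $\eta-j$ steps and then collecting $U^0$. This gives the second claim. □

Ross, Pineau, and Chaib-draa (2007) proved that AEMS reaches any accuracy in finite time. With trivial bounds, its expansion rule is that of optimistic planning for MDPs (Buşoniu and Munos 2012) and for BRL (Fonteneau, Buşoniu, and Munos 2013). Those analyses use a problem-dependent exponent. The cost of optimistic planning has been summarized as being of order at most $\epsilon^{-\alpha-\beta}$ (Jonsson et al. 2020, Table 2), which is the cost of expanding every node to depth $\log_\gamma(\epsilon/H)$. Theorem 1 shows that this fails in the worst case.

For AO\*, a tighter heuristic cannot enlarge the worst-case set of expanded nodes (Chakrabarti, Ghose, and DeSarkar 1987). For A\*, a more accurate heuristic can increase the actual number of expansions (Holte 2010). We know of no earlier sharp bound on this effect for search guided by error contributions.

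## Convergence Rate of Real-Time Heuristic Search

Let $E(v)=\sum_{u\in F(v)}e(u)/w(v)$. Induction along the greedy actions shows that $E(v)$ bounds both $U_{\mathcal T}(v)-L_{\mathcal T}(v)$ and the loss $V^*(v)-V^*(v,a)$ of the greedy action $a$.

**Lemma 2.** *For any node $v$ and $x>0$:*

*(a) The subtree of $v$ has $O(x^{-\alpha})$ nodes of weight at least $x\,w(v)$.*

*(b) If $e(u)\le x\,w(v)$ for all $u\in F(v)$, then $E(v)\le(1+H)x^{1/(1+\beta)}$.*

*Proof.* Both claims are trivial for $x>1$.

(a) The weights $j$ levels below $v$ sum to at most $(\gamma K)^jw(v)$. So at most $(\gamma K)^j/x$ of these nodes qualify, and none do if $\gamma^j<x$. The geometric sum is $O(x^{-\alpha})$.

(b) At most $B^j$ nodes of $F(v)$ lie within $j$ levels of $v$. Hence $E(v)\le B^jx+\gamma^{j+1}H$. Take $j=\lfloor\log_{B/\gamma}(1/x)\rfloor$. □

**Theorem 1.** *For every problem and all consistent bounds, $N(\epsilon)=O(\epsilon^{-\alpha(1+\beta)})$. Conversely, for every sufficiently small $\epsilon$ there is a problem on which AEMS-BRL with trivial bounds recommends an action of loss greater than $\epsilon$ throughout its first $\Omega(\epsilon^{-\alpha(1+\beta)})$ expansions. The constants depend only on $K$, $B$ and $\gamma$.*

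*Proof.* By Lemma 2(b), every node $u$ chosen while the gap exceeds $\epsilon$ satisfies
$$e(u)>\tau_0:=\big(\epsilon/(1+H)\big)^{1+\beta}.\tag{2}$$
Its weight exceeds $\tau_0/H$, so Lemma 2(a) gives the upper bound.

For the converse, let $D$ be the largest integer with $r:=\gamma^DH/4>\epsilon$. The root has two actions. *Stop* pays $r$ and leads to an absorbing state with no reward. *Go* leads with equal probabilities to a trap or to a state in the first of $D$ layers. The trap has $K$ actions, all self-loops. Each layer has $B$ states, whose single action has equal counts on the next layer. States of layer $D$ instead loop with reward 1. All other rewards are zero, so *go* is worth $2r$.

Until a node of layer $D$ is expanded, the lower bound of *go* is zero and the recommendation loses $r$. Consider the moment when the first such node is chosen. Its contribution is $\frac12\gamma^DB^{1-D}H$. The greedy fringe also contains a trap node. This is a shallowest unexpanded trap node, because shallower nodes give larger upper bounds. If its depth is $d$, its contribution is $\frac12\gamma^dH$, and therefore $d\ge D+\beta(D-1)$. All $K^{d-2}$ trap nodes of depth $d-1$ have been expanded, and $K^{(1+\beta)D}=\Theta(\epsilon^{-\alpha(1+\beta)})$. □

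No stochastic row is used twice along any history in this example. The lower bound therefore also applies to optimistic planning with known transitions.

## Analysis of the Cost of Tighter Initial Bounds

We first limit the damage that a change of bounds can do.

**Theorem 2.** *Let $U'$ be a consistent upper bound with $U'\ge V^*+\kappa$ everywhere, where $\kappa>0$. Suppose that some tree $\mathcal C$ with $N'\ge1$ nodes satisfies $U'_{\mathcal C}(v_0)-V^*(v_0)\le\epsilon$. Then AEMS-BRL with any consistent bounds has*
$$N(\epsilon)=O\big((N')^{1+\alpha}\big),$$
*where the constant depends only on $K$, $B$, $\gamma$ and $\kappa$.*

In particular, $\mathcal C$ can be the tree that AEMS-BRL builds with the looser bounds. The trivial bound meets the hypothesis whenever $\sup_vV^*(v)<H$.

*Proof.* Consider an expansion made while the gap exceeds $\epsilon$, so that $E:=E(v_0)>\epsilon$. Let $F=F(v_0)$, and let $\partial\mathcal C$ be the set of nodes outside $\mathcal C$ whose parent is in $\mathcal C$. Each node of $F\setminus\mathcal C$ lies in the subtree of a unique node of $\partial\mathcal C$. Let $J\subseteq\partial\mathcal C$ be the set of nodes that occur in this way, and put $M=\sum_{u\in J}w(u)$. Note that $|J|\le BN'$.

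Iterating (1) along the greedy actions gives
$$\epsilon\ \ge\ U'_{\mathcal C}(v_0)-U_{\mathcal T}(v_0)\ \ge\sum_{u\in(F\cap\mathcal C)\cup J}w(u)\,[U'_{\mathcal C}(u)-U_{\mathcal T}(u)].$$
The term of $u\in F\cap\mathcal C$ is at least $-e(u)$. The term of $u\in J$ is at least $w(u)[\kappa-E(u)]$. The sum is thus at least $\kappa M-E$, and so
$$\kappa M\le2E.$$

Fix $j\ge1$ with $\gamma^jH\le\kappa/4$. The nodes of $F$ at least $j$ levels below $J$ contribute at most $\gamma^jHM\le E/2$ in total. There are at most $N'+B^{j-1}|J|\le2B^jN'$ other nodes in $F$. Hence the chosen node $v$ satisfies
$$Hw(v)\ \ge\ e(v)\ \ge\ \frac{E}{4B^jN'}\ \ge\ \frac{\kappa M}{8B^jN'}.$$
Consequently, either $v\in\mathcal C$, or $v$ lies in the subtree of some $u\in\partial\mathcal C$ and has weight $\Omega(w(u)/N')$. By Lemma 2(a), each $u$ accounts for $O((N')^\alpha)$ such nodes. Since $|\partial\mathcal C|\le KBN'$, the claim follows. □

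The matching lower bound needs two lemmas. Let $\mathcal T_\tau$ be the finite tree of all nodes which, along with all their ancestors, have contribution at least $\tau$. Write $U_\tau=U_{\mathcal T_\tau}$.

**Lemma 3.** *If $U_\tau(v_0)-V^*(v_0)>\epsilon$, then before the gap reaches $\epsilon$, AEMS-BRL builds a tree $\mathcal T\subseteq\mathcal T_\tau$ whose greedy fringe has only contributions below $\tau$. For this tree, $U_{\mathcal T}(v_0)=U_\tau(v_0)$.*

*Proof.* While $\mathcal T\subseteq\mathcal T_\tau$, we have $U_{\mathcal T}\ge U_\tau$, so the gap exceeds $\epsilon$. Take the first moment when a node outside $\mathcal T_\tau$ is chosen. Its contribution is below $\tau$ and is the largest in $F(v_0)$. Thus $U_\tau=U=U_{\mathcal T}$ on $F(v_0)$, and iterating (1) along the greedy actions gives $U_\tau(v_0)\ge U_{\mathcal T}(v_0)$. □

**Lemma 4.** *Fix a node $v$ whose state lies in a set $Y$ of $B$ states. Suppose that every row of a state in $Y$ has positive counts exactly on $Y$, and that $U-V^*$ is at least an inverse polynomial of the depth below $v$. Then*
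$$U_\tau(v)-V^*(v)=\tilde\Omega\big(\tau^{1/(1+\beta)}\big)\quad\text{as }\tau\to0.$$

*Proof.* Let $D$ be the least integer with $6H(\gamma/B)^D<\tau$, so that $\gamma^D=\Theta(\tau^{1/(1+\beta)})$. Follow a deterministic Bayes-optimal policy for $D$ steps from $v$. Call a path *light* if its predictive probability is at most $6B^{-D}$. Fewer than $B^D/6$ paths are not light.

A Dirichlet density is bounded below near the uniform distribution. So, with probability at least $D^{-O(1)}$ under the belief at $v$, all transition probabilities in $Y$ are at most $(1+1/D)/B$. Given such parameters, each path has probability at most $3B^{-D}$, and the light paths have probability at least $1/2$. Their total predictive probability is therefore at least $D^{-O(1)}$.

The endpoint of a light path has contribution below $\tau$, so $U_\tau=U$ there. Iterating (1) with $f=U_\tau$ and $h=V^*$ gives $U_\tau(v)-V^*(v)\ge\gamma^DD^{-O(1)}$. □

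**Theorem 3.** *For all $K$, $B$ and $\gamma$ as above, there is a problem with $2B+3$ states on which, as $\epsilon\to0$:*

*(a) With the trivial bounds, $N(\epsilon)=\tilde O(\epsilon^{-\max(\alpha,\beta)})$.*

*(b) With Lee–Kim bounds initialized by value iteration, $N(\epsilon)=\tilde\Omega(\epsilon^{-\alpha(1+\beta)})$ for every fixed $\eta\ge0$ and $\eta_{min}$.*

*Proof.* The states are the start $s_0$, a gate $g$, a trap $t$, and two sets $Y\ni y_1$ and $Z\ni z_1$ of $B$ states each. Every transition listed below has count 1.

| State | Actions | Successors | Reward |
|---|---|---|---|
| $s_0$ | one | $g,\ y_1$ | $1$ |
| $g$ | *enter* | $t$ | $\gamma/2$ |
| $g$ | *pass* | $z_1$ | $0$ |
| $t$ | $K$ actions | $t$ | $\gamma/2$ |
| $y\in Y$ | one | all of $Y$ | $\gamma/2$ |
| $z\in Z$ | one | all of $Z$ | $1/2$ |

Unlisted transitions have count zero. Their reward is $1/2$ if they end in $Z$ and zero otherwise. We have $V^*=H/2$ on $Z$ and $V^*=\gamma H/2$ on $Y\cup\{g,t\}$, and every action is optimal. Let $v_t$ and $v_z$ be the two children of the gate node.

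(a) By (2), the search stays inside $\mathcal T_{\tau_0}$. The number of nodes that it expands in $Y$ and $Z$ is at most
$$2\textstyle\sum_j\min(B^j,\gamma^jH/\tau_0)=O(\epsilon^{-\beta}).$$
When it chooses a trap node $u$, the action *enter* is greedy and $F(v_t)=\{u\}$. Hence
$$\frac{w(u)}{w(v_t)}H\ \ge\ (U_{\mathcal T}-V^*)(v_t)\ \ge\ (U_{\mathcal T}-V^*)(v_z)\ \ge\ (U_{\tau_0}-V^*)(v_z)=\tilde\Omega(\epsilon),$$
where the last step is Lemma 4 for $Z$. By Lemma 2(a), there are $\tilde O(\epsilon^{-\alpha})$ such nodes.

(b) The value iteration bound is $U^0(s_0)=1+\gamma H/2$ and $U^0=H/2$ elsewhere. To check this fixed point, note that every state other than $s_0$ has a transition into $Z$ with reward $1/2$, while a transition into $s_0$ yields only $\gamma+\gamma^2H/2\le H/2$. It follows that $U=V^*$ on $Z$. By Lemma 1, $U-V^*\ge\kappa:=\gamma^\eta/2$ on $Y$ and in the trap. Thus *pass* is now evaluated exactly, whereas *enter* is overestimated in every finite tree. So *enter* is always the greedy action.

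Lemma 4 for $Y$, together with (1) at the root, shows that Lemma 3 applies for some $\tau=\tilde O(\epsilon^{1+\beta})$. Let $\mathcal T$ be the resulting tree. For small $\tau$ it contains the root and the gate node, whose contributions are positive constants. Its greedy fringe therefore has exactly one trap node $u$, and
$$w(v_t)\,(U_{\mathcal T}-V^*)(v_t)\le e(u)<\tau.$$
By (1), the left side is at least $\kappa w(v)$ for every unexpanded trap node $v$. Hence all trap nodes of weight at least $\tau/\kappa$ have been expanded. There are $K^{d-2}$ trap nodes at depth $d$, each of weight $\gamma^d/2$, so $|\mathcal T|=\Omega(\tau^{-\alpha})$. □

In this problem $\sup V^*<H$. Taking $B=K$ answers our question.

**Corollary 1.** *The exponent $1+\alpha$ in Theorem 2 is optimal. There is a fixed problem on which replacing the trivial bounds by Lee–Kim bounds raises the number of expansions from $N$ to $N^{1+\alpha-o(1)}$ as $\epsilon\to0$.*

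Lee and Kim also consider stopping once the greedy action is certified throughout the partial solution graph. Their Theorem 5 states that tighter bounds then yield a subset of the worst-case set of expanded nodes. This inclusion can fail as well.

Let $\gamma=1/2$. The root has an action $a$ to state $y$ with reward 0, and an action $a'$ to state $z$ with reward $0.13$. Each of $y$ and $z$ has one action, whose only positive count is $1/3$ on the self-loop. All transitions from $y$ and $z$ pay 1, except that the loop at $z$ pays 0. Use the trivial initialization.

With $\eta=1$, expanding the root gives $a$ the interval $[1/2,1]$ and gives $a'$ the upper bound $0.13+7/8>1$. The search must expand $z$. That bound falls to $0.13+5/14<1/2$, and the search stops. With the tighter bounds for $\eta=2$, the upper bound of $a'$ is $0.13+97/112\in(3/4,1)$, while $a$ has upper bound 1 and lower bound at most $3/4$. The search must now expand $y$, which it never did before.

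## Standard BRL Domains

The preceding examples used deterministic rows. We now show that ordinary symmetric priors create a trap of their own.

**Theorem 4.** *Suppose that all counts are positive, so that $B=|S|$, and that some reward is positive. Suppose also that the $K$ actions at the start state $s_0$ have identical counts and rewards, with $R(s_0,a,s_0)=0$. Then, for any fixed Lee–Kim bounds,*
$$N(\epsilon)=\tilde\Omega\big(\epsilon^{-\bar\alpha(1+\beta)}\big),\qquad\text{where}\quad\bar\alpha=\frac{\ln K!}{K\ln(1/\gamma)}\ge\frac\alpha2 .$$

Call a node a *loop node* if its history has never left $s_0$. Its belief is described by the vector $c$, where $c_a$ counts the uses of action $a$. Let $n$ be the prior total of a row at $s_0$, and let $m$ be the part of it on other states. Action $a$ then leaves $s_0$ with predictive probability $q_a=m/(n+c_a)$.

The next lemma says that the Bayes-optimal policy eventually tries the actions in rounds. It uses the interchange argument familiar from bandit problems (Berry and Fristedt 1985).

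**Lemma 5.** *There is an integer $c_0$ such that, at a loop node of depth $d$, every action $a'$ with $c_{a'}\ge c_0$ and $c_{a'}>\min_ac_a$ has loss $\Omega((d+1)^{-2})$.*

*Proof.* We first compare two beliefs that differ only in the self-loop count of one row. The exit probability of this row has a Beta distribution and is independent of where the exit leads. The two Beta distributions are stochastically ordered. They can therefore be coupled so that their expected absolute difference is the difference $\Delta$ of their means. As in the simulation lemma (Kearns and Singh 2002), the value of any history-dependent policy changes by at most $\sum_{i\ge0}\gamma^i(i+1)\Delta=H^2\Delta$. The same bound holds for $V^*$.

Let $G_a(c)$ be the expectation of the reward plus $\gamma V^*$, given that action $a$ leaves $s_0$. Then
$$V^*(c,a)=q_aG_a(c)+\gamma(1-q_a)V^*(c+1_a).$$
A positive reward can be collected on leaving or one step later, with a probability independent of $c$. Hence $G_a(c)\ge G_0$ for a constant $G_0>0$.

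Suppose $c_a<c_{a'}$. Put $x=n+c_a$, $y=n+c_{a'}$ and $\delta=1/x-1/y\ge1/(xy)$. The comparison above gives
$$\begin{aligned}
|G_{a'}(c)-G_a(c)|&\le H^2(2m+1)\delta,\\
|G_{a'}(c+1_a)-G_{a'}(c)|&\le H^2m\delta,\\
|G_a(c+1_{a'})-G_a(c)|&\le H^2m\delta x/y .
\end{aligned}$$
For the first line we exchange the names of the two actions. The exit probabilities of the two rows then differ by at most $(m+1)\delta$ and $m\delta$.

Let $I(a,a')$ be the value of playing $a$, then $a'$ if the first action loops, and otherwise acting optimally. The terms for two loops cancel in the difference
$$\begin{aligned}
I(a,a')-I(a',a)={}&q_aG_a(c)+\gamma(1-q_a)q_{a'}G_{a'}(c+1_a)\\
&-q_{a'}G_{a'}(c)-\gamma(1-q_{a'})q_aG_a(c+1_{a'}).
\end{aligned}$$
Replacing every $G$ by $G_a(c)$ gives $m\delta G_a(c)/H$, with error at most $m\delta H^2(6m+2)/y$. So if $c_{a'}\ge c_0:=\lceil(12m+4)H^3/G_0\rceil$, then
$$I(a,a')-I(a',a)\ge\lambda_d:=\frac{mG_0}{2H(n+d)^2}.$$

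Call $a$ *eligible* if $c_a<c_0$ or $c_a$ is minimal. Let $\phi\le H$ be the supremum, over loop nodes, of the loss of the best eligible action. If $a'$ is not eligible, then $c$ and $c+1_{a'}$ have the same eligible actions. Let $a$ be the best of them at $c+1_{a'}$. Then $c_a<c_{a'}$, and
$$V^*(c,a')\le I(a',a)+\gamma\phi\le V^*(c,a)-\lambda_d+\gamma\phi .$$
It follows that $\phi\le\gamma\phi$. Hence $\phi=0$, and $a'$ loses at least $\lambda_d$. □

Each round can be ordered in $K!$ ways. It remains to show that the search visits all of them. We identify nodes that must be expanded, in the spirit of Dechter and Pearl (1985).

*Proof of Theorem 4.* Under a Bayes-optimal policy, $U^0-V^*$ is the expected discounted sum of the nonnegative terms $U^0(s)-R(s,a,s')-\gamma U^0(s')$. A loop at $s_0$ gives the term $(1-\gamma)U^0(s_0)>0$. From any node of depth $d$, the next two states are both $s_0$ with probability $\Omega((d+1)^{-2})$. By Lemma 1,
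$$U(v)-V^*(v)=\Omega\big((d(v)+1)^{-2}\big)\quad\text{for all }v.\tag{3}$$
Lemmas 3 and 4 now give $\tau=\tilde O(\epsilon^{1+\beta})$ and a tree $\mathcal T\subseteq\mathcal T_\tau$ built by the search, with $U_{\mathcal T}(v_0)=U_\tau(v_0)$.

Let $D$ be the largest integer with $\gamma^D\ge\tau\ln^p(1/\tau)$, for a constant $p$ to be chosen. The probability of a loop node is
$$\prod_a\prod_{i<c_a}\frac{n-m+i}{n+i},$$
which is at least an inverse polynomial of its depth. Thus every loop node $v$ of depth at most $D$ has $w(v)/\tau\ge\ln^{p-O(1)}(1/\tau)$, where the $O(1)$ does not depend on $p$. For large $p$ and small $\epsilon$, all such nodes have the following properties.

1. The node $v$ and all nodes at most $\ell$ levels below it belong to $\mathcal T_\tau$. This follows from (3), since each transition involved has probability $\Omega(1/D)$.

2. In the tree $\mathcal T_\tau$, Lemma 2(b) gives $E(v)=o(D^{-2})$ for every choice of greedy actions. By (3), $U_\tau(v)<U(v)$. By Lemma 5, every maximizer of $U_\tau(v,\cdot)$ is eligible.

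3. Actions with equal counts have equal values $U_\tau(v,a)$. Indeed, exchanging their names at $s_0$ preserves weights and rewards below $v$. It also preserves the bounds more than $\ell$ levels below $v$, since these were computed at descendants of $v$. By property 1, it therefore preserves membership in $\mathcal T_\tau$ and all fringe values.

Follow self-loops from the root, using maximizers of $U_\tau$. By property 2, all counts equal $c_0$ after $Kc_0$ steps. From then until depth $D$, properties 2 and 3 show that the maximizers are exactly the least used actions. We obtain at least $(K!)^{\lfloor D/K\rfloor-c_0}$ loop nodes $v$ that are reached by maximizers alone.

If one of them were outside $\mathcal T$, then (1) and $U_{\mathcal T}\ge U_\tau$ would give
$$U_{\mathcal T}(v_0)-U_\tau(v_0)\ge w(v)[U(v)-U_\tau(v)]>0,$$
a contradiction. Hence $|\mathcal T|=\Omega((K!)^{D/K})=\tilde\Omega(\tau^{-\bar\alpha})$. □

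The Grid5 and Grid10 domains used by Lee and Kim satisfy the hypotheses of Theorem 4. Table 1 evaluates the exponents for their setting of four actions and $\gamma=0.95$. These are asymptotic exponents, and the hidden factors are too large to predict behavior at the budgets of their experiments.

| Domain | Exhaustive search | AEMS-BRL, lower bound | AEMS-BRL, upper bound |
|---|---|---|---|
| Grid5 | 90 | 988 | 1723 |
| Grid10 | 117 | 1406 | 2454 |

Table 1: Exponent of $1/\epsilon$ in the number of expansions, rounded to the nearest integer.

## Conclusion and Future Work

We determined how much tighter bounds can slow down AEMS-BRL, and found its exact worst-case convergence rate. The exponent of that rate grows quadratically with the effective horizon, whereas the exponent of exhaustive search grows linearly. The quadratic growth already occurs with symmetric Dirichlet priors on standard domains.

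A small change restores the rate of exhaustive search. One can restrict the choice to greedy fringe nodes for which $\gamma^{d(u)}[U(u)-L(u)]$ is at least the current gap, much like the test that ends a trial in HSVI (Smith and Simmons 2004). Such a node exists because $E(v_0)$ is an average of these quantities. No node deeper than $\log_\gamma(\epsilon/H)$ is then expanded before the gap reaches $\epsilon$.

Our results concern one planning phase of the tree search as specified, without merging nodes that share a state and belief. It remains open what tighter bounds can cost after merging, and what the exact exponent is for the domains in Table 1.
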